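\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}[1]{\mathbb{E}[#1]}
\newcommand{\X}{\mb{X}}
\newcommand{\Xh}{\hat{\mb{X}}}
\newcommand{\Xt}{\tilde{\mb{X}}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\e}{\mb{e}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\G}{\mb{G}}
\newcommand{\I}{\mb{I}}
\newcommand{\J}{\mb{J}}
\newcommand{\Lp}{\mb{L}}
\newcommand{\Sm}{\mb{S}}
\newcommand{\V}{\mb{V}}
\newcommand{\Z}{\mb{Z}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\Dl}{\bm{\Delta}}
\newcommand{\Gm}{\bm{\Gamma}}

\begin{document}

\title{A Short Proof of the Hovering Theorem for Stochastic Multidimensional Scaling}
\author{Claude}
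\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic SMACOF is an online algorithm for multidimensional scaling (MDS). Rajawat and Kumar showed that, as the step size vanishes, it almost surely tracks an averaged algorithm, which in turn approaches a stationary point of the mean stress. This paper gives a short proof of that result. The update is written as one random matrix times a fixed Lipschitz function of the embedding. The tracking error is then bounded, on every sample path, by a single random walk that depends on neither the embedding nor the step size, and the strong law of large numbers finishes the proof. Two of the five original assumptions are not needed, and an almost sure rate follows at once. The averaged algorithm is identified as gradient descent by exchanging two nodes and taking a trace.
\end{abstract}

\section{Introduction}\label{intro}
Multidimensional scaling places $N$ objects in a low-dimensional space so that their distances match given dissimilarities. The misfit, called the stress, is usually minimized by the majorization algorithm SMACOF \cite{deleeuw77}, which reads all the dissimilarities at every iteration. Stochastic methods read only a few at a time \cite{agrafiotis,zheng}, and continue to be developed for large datasets \cite{hangan,damrich}. Among them is the stochastic SMACOF algorithm of Rajawat and Kumar \cite{rk}. Its main guarantee is a hovering theorem \cite[Prop.~1]{rk}: over $1/\mu$ iterations with step size $\mu$, the largest distance between the random iterates and those of a deterministic averaged algorithm vanishes almost surely as $\mu\to0$. A companion result \cite[Prop.~2]{rk} shows that the averaged algorithm approaches a stationary point.

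The difficulty in the hovering theorem is that the noise depends on the current embedding, and through it on $\mu$. The proof in \cite{rk}, which is the only one we know for this algorithm, follows Solo and Kong \cite[Ch.~9]{solo}. It splits the error into three sums and controls them with seven auxiliary inequalities. These include a bound on the random iterates for all time, and four laws of large numbers that are needed uniformly in the embedding. The martingale method for constant step sizes \cite[Ch.~9]{borkar} gives a mean-square bound quickly, but its martingale changes with $\mu$. To reach the almost sure limit by that route, one adds a tail inequality, the Borel--Cantelli lemma along a sequence of step sizes, and a further estimate for the step sizes in between.

This paper removes the difficulty by separating the data from the embedding. The first contribution is the observation that the update direction has the form $\A_t\Ph(\X)$, with $\A_t$ a random matrix and $\Ph$ a deterministic map (Sec.~\ref{product}). The second is the resulting proof of the hovering theorem, which consists of one identity, one scalar recursion, and the strong law for $\{\A_t\}$ (Sec.~\ref{hov}). The third is a short treatment of the averaged algorithm, in which a symmetry argument replaces the cofactor expansions of \cite{rk} (Sec.~\ref{avg}). No result of \cite{rk} is used.

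The devices applied to the product form are classical. Subtracting the accumulated noise from the state is the near-identity transformation of averaging theory \cite{bai}, or the perturbed state method of stochastic approximation \cite{kushner}. It is a form of summation by parts, which also appears in \cite{solo,rk}, and its continuous-time version for equations that are linear in a fast input is found in \cite{kurzweil}. The descent argument for the averaged algorithm is essentially that of de Leeuw \cite{deleeuw77}.

Throughout, matrices and vectors are set in bold. The Frobenius and spectral norms are $\norm{\cdot}$ and $\norm{\cdot}_2$, so that $\norm{\A\B}\le\norm{\A}_2\norm{\B}$, and $\dagger$ marks the pseudoinverse. The vector $\e_{mn}\in\mathbb{R}^N$ is the $m$-th standard basis vector minus the $n$-th. The centering matrix is $\J:=\I-\mb{1}\mb{1}^T/N$, and it satisfies $\sum_{m<n}\e_{mn}\e_{mn}^T=N\J$.

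\section{Background and Problem Statement}\label{background}

\subsection{Stochastic MDS}
An embedding is a matrix $\X\in\mathbb{R}^{N\times P}$ with rows $\x_1^T,\ldots,\x_N^T$. At each time $t\ge0$, every unordered pair of nodes receives a random weight $w_{mn}(t)\ge0$ and a random dissimilarity $\delta_{mn}(t)$. Given a smoothing constant $\epsilon_x$, let
\begin{align}
d_{mn}(\X):=\sqrt{\norm{\x_m-\x_n}^2+\epsilon_x},\qquad
\mb{u}_{mn}(\X):=\frac{\x_m-\x_n}{d_{mn}(\X)}.
\end{align}
The mean stress is
\begin{align}\label{stress}
\bar\sigma(\X):=\sum_{m<n}\Ex{w_{mn}(t)(\delta_{mn}(t)-d_{mn}(\X))^2}.
\end{align}
In \cite{rk}, $\epsilon_x$ is positive in the hovering theorem and is neglected in the analysis of the averaged algorithm. Accordingly, $\epsilon_x>0$ here until Sec.~\ref{avg}, where every $\epsilon_x\ge0$ is allowed.

\subsection{Stochastic SMACOF and its average}
The pairs with non-zero weight form a graph $\mathcal{G}_t$. As in the analysis of \cite{rk}, this graph has $N/p$ connected components with $p$ nodes each, where $p\ge2$ (nothing moves if $p=1$). Define
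\begin{align}\label{LB}
\Lp_t:=\sum_{m<n}w_{mn}(t)\e_{mn}\e_{mn}^T,\qquad
\B^\epsilon_t(\X):=\sum_{m<n}\frac{w_{mn}(t)\delta_{mn}(t)}{d_{mn}(\X)}\e_{mn}\e_{mn}^T.
\end{align}
For a step size $\mu\in(0,1)$, the stochastic and the averaged algorithms of \cite{rk} are
\begin{align}
\Xh_{t+1}&=(\I-\mu\Lp_t^\dagger\Lp_t)\Xh_t+\mu\Lp_t^\dagger\B_t^\epsilon(\Xh_t)\Xh_t,\label{sto}\\
\Xt_{t+1}&=(1-\mu\upsilon)\Xt_t+\mu\B^{\mathrm a}(\Xt_t)\Xt_t,\label{ave}
\end{align}
where $\B^{\mathrm a}(\X):=\Ex{\Lp_t^\dagger\B^\epsilon_t(\X)}$ and $\upsilon:=\frac{N(p-1)}{p(N-1)}\in(0,1]$. As prescribed in \cite[Sec.~III]{rk}, both start from the same origin-centered embedding: $\Xh_0=\Xt_0=\X_0$ with $\mb{1}^T\X_0=\mb{0}$. The problem is to show that \eqref{sto} tracks \eqref{ave}, and that \eqref{ave} converges to a stationary point of \eqref{stress}.

\section{Convergence via a Product Form}\label{main}

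\subsection{Product form of the update}\label{product}
Let $\mb{a}_{mn}(t):=w_{mn}(t)\delta_{mn}(t)\Lp_t^\dagger\e_{mn}$, and collect the data and the embedding into separate matrices,
\begin{align}
\A_t&:=\big[-\Lp_t^\dagger\Lp_t,\ \mb{a}_{12}(t),\ \ldots,\ \mb{a}_{N-1,N}(t)\big],\\
\Ph(\X)&:=\big[\X^T,\ \mb{u}_{12}(\X),\ \ldots,\ \mb{u}_{N-1,N}(\X)\big]^T,
\end{align}
where both lists run over all pairs $m<n$. Since $\e_{mn}^T\X=(\x_m-\x_n)^T$, \eqref{LB} gives
\begin{align}\label{factor}
\A_t\Ph(\X)=-\Lp_t^\dagger\Lp_t\X+\sum_{m<n}\mb{a}_{mn}(t)\mb{u}_{mn}(\X)^T
=-\Lp_t^\dagger\Lp_t\X+\Lp_t^\dagger\B_t^\epsilon(\X)\X,
\end{align}
which is the update direction in \eqref{sto}. All the randomness is in $\A_t$, and all the nonlinearity is in $\Ph$.

\subsection{Asymptotic Performance}

\subsubsection{Assumptions}
The hovering theorem uses the first three of the following conditions. The fourth enters only in Sec.~\ref{avg}.
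\begin{enumerate}
\item[(\textbf{B1})] The arrays $\{w_{mn}(t),\delta_{mn}(t)\}_{m<n}$ are independent and identically distributed (i.i.d.) across $t$.
\item[(\textbf{B2})] There are constants $C_\delta,\epsilon_w>0$ with $\delta_{mn}(t)\in(0,C_\delta]$ and $w_{mn}(t)\in\{0\}\cup[\epsilon_w,1]$.
\item[(\textbf{B3})] Any two distinct nodes share a component of $\mathcal{G}_t$ with probability $(p-1)/(N-1)$.
\item[(\textbf{B4})] The weights are independent of the dissimilarities, and their joint law is unchanged when the nodes are relabeled.
\end{enumerate}

Conditions (\textbf{B1}) and (\textbf{B2}) correspond to (\textbf{A1}) and (\textbf{A2}) of \cite{rk}. Assumption (\textbf{A5}) of \cite{rk} asks that the non-zero weights be i.i.d. It is applied there as a symmetry among the nodes, and (\textbf{B3}) is explicitly drawn from it \cite[App.~C]{rk}. Condition (\textbf{B4}) spells out the symmetry and independence used in that appendix. The remaining two assumptions of \cite{rk} are dropped. They are a prescribed bound (\textbf{A3}) on $\norm{\J\X_0}$, and the requirement (\textbf{A4}) that $\norm{\prod_{k=\tau+1}^t(\J-\mu\Lp_k^\dagger\Lp_k)}_2<\varrho^{t-\tau}$, for some $\varrho<1$, whenever $t-\tau$ is large enough.

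\begin{rem}
The hypotheses of \cite{rk} imply (\textbf{B3}) however (\textbf{A5}) is read. Suppose that $p<N$. Some partition into components has positive probability, so by (\textbf{B1}) it almost surely persists over arbitrarily long runs. During such a run, every factor $\J-\mu\Lp_k^\dagger\Lp_k$ fixes the zero-sum vectors that are constant on each component, and (\textbf{A4}) fails. Thus (\textbf{A1}) and (\textbf{A4}) force $p=N$, where (\textbf{B3}) is trivial. Dropping (\textbf{A4}) is what allows the theorem to cover $p<N$.
\end{rem}

The following properties of the two factors are verified in Appendix~\ref{appA}.

\begin{lem}\label{lemfactor}
Under (\textbf{B1})--(\textbf{B3}), the matrices $\A_t$ are i.i.d., with $\norm{\A_t}_2\le a$ for a constant $a$, and $\Ph$ is Lipschitz with constant $\ell:=\sqrt{1+N/\epsilon_x}$. With $\bar\A:=\Ex{\A_t}$, the recursions \eqref{sto} and \eqref{ave} read
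\begin{align}\label{both}
\Xh_{t+1}=\Xh_t+\mu\A_t\Ph(\Xh_t),\qquad \Xt_{t+1}=\Xt_t+\mu\bar\A\Ph(\Xt_t).
\end{align}
\end{lem}

\subsubsection{Hovering Theorem}\label{hov}
Set $K:=a\ell$, and define
\begin{align}
\Sm_t:=\sum_{\tau=0}^{t-1}(\A_\tau-\bar\A),\qquad s(\mu):=\mu\max_{0\le t\le1/\mu}\norm{\Sm_t}_2 .
\end{align}
The next proposition contains \cite[Prop.~1]{rk}.

\begin{prop}\label{prophov}
Under (\textbf{B1})--(\textbf{B3}), for every $\mu\in(0,1)$,
\begin{align}\label{hoveq}
\max_{0\le t\le1/\mu}\norm{\Xh_t-\Xt_t}\le c(\mu):=2e^{2K}\norm{\Ph(\X_0)}\,s(\mu),
\end{align}
and, with probability one, $c(\mu)\to0$ as $\mu\to0$.
\end{prop}

In words, the two algorithms can separate only as far as the rescaled random walk $\mu\Sm_t$ strays from the origin. The same walk serves all step sizes and all initializations.

\begin{IEEEproof}
Fix $\mu$ and consider only times in $[0,1/\mu]$. Write $s:=s(\mu)$, $\Ph_t:=\Ph(\Xt_t)$, and $\Dl_t:=\Xh_t-\Xt_t$. By Lemma~\ref{lemfactor},
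\begin{align}\label{slow}
\norm{\Ph_{t+1}-\Ph_t}\le\mu K\norm{\Ph_t},\qquad\text{so}\qquad
\norm{\Ph_t}\le(1+\mu K)^t\norm{\Ph_0}\le R:=e^K\norm{\Ph_0}.
\end{align}
Let $\Z_t:=\Dl_t-\mu\Sm_t\Ph_t$. From \eqref{both} and $\Sm_{t+1}=\Sm_t+\A_t-\bar\A$,
\begin{align}\label{key}
\Z_{t+1}-\Z_t=\mu\A_t\big(\Ph(\Xh_t)-\Ph_t\big)-\mu\Sm_{t+1}\big(\Ph_{t+1}-\Ph_t\big).
\end{align}
The scalar $z_t:=\norm{\Z_t}+2Rs$ satisfies $z_0=2Rs$ and $z_t\ge\norm{\Dl_t}+Rs$. Hence \eqref{slow} and \eqref{key} give
\begin{align}
z_{t+1}\le z_t+\mu K\norm{\Dl_t}+\mu KRs\le(1+\mu K)z_t .
\end{align}
Therefore $\norm{\Dl_t}\le z_t\le 2e^KRs$, which is \eqref{hoveq}.

By the strong law of large numbers, $\Sm_t/t\to\mb{0}$ with probability one. On that event, for each $\eta>0$ there is a finite $C$ with $\norm{\Sm_t}_2\le C+\eta t$ for all $t$. Then $s(\mu)\le\mu C+\eta$ for all $\mu$, and since $\eta$ is arbitrary, $s(\mu)\to0$.
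\end{IEEEproof}

\begin{rem}
Because \eqref{hoveq} holds path by path, other limit theorems for $\Sm_t$ \cite{durrett} transfer directly. The law of the iterated logarithm, applied to each entry, gives $\norm{\Sm_t}_2=\mathcal{O}(\sqrt{t\log\log t})$, and so
\begin{align}
c(\mu)=\mathcal{O}\big(\sqrt{\mu\log\log(1/\mu)}\big)\quad\text{almost surely.}
\end{align}
If the data are only stationary and ergodic, Birkhoff's theorem still gives $\Sm_t/t\to\mb{0}$ almost surely, and Proposition~\ref{prophov} remains true with the same proof.
\end{rem}

\subsubsection{Convergence of the Averaged Algorithm}\label{avg}
It remains to study \eqref{ave}. The value $\epsilon_x=0$ is now allowed, with the usual SMACOF convention: a pair with $d_{mn}(\X)=0$ is omitted from $\B_t^\epsilon(\X)$ and has $\mb{u}_{mn}(\X):=\mb{0}$. Let $\bar\delta_{mn}:=\Ex{\delta_{mn}(t)}$. The next lemma, which yields \cite[Lemma~3]{rk}, is proved in Appendix~\ref{appB}.

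\begin{lem}\label{lemmean}
Under (\textbf{B1})--(\textbf{B4}), $\Ex{\mb{a}_{mn}(t)}=\frac{\upsilon}{N}\bar\delta_{mn}\e_{mn}$ for all $m<n$.
\end{lem}

Define
\begin{align}
\rho(\X):=\frac1N\sum_{m<n}\bar\delta_{mn}d_{mn}(\X),\qquad
\Gm(\X):=\frac1N\sum_{m<n}\bar\delta_{mn}\e_{mn}\mb{u}_{mn}(\X)^T.
\end{align}
Each $d_{mn}$ is the norm of an affine function of $\X$, so $\rho$ is convex and $\Gm(\X)$ belongs to its subdifferential $\partial\rho(\X)$. By (\textbf{B4}), the weights have a common mean $\omega>0$, and expanding \eqref{stress} gives
\begin{align}
\bar\sigma(\X)=\text{constant}+2\omega Nf(\X),\qquad f(\X):=\tfrac12\norm{\J\X}^2-\rho(\X).
\end{align}
An embedding is \emph{stationary} if $\J\X\in\partial\rho(\X)$. This is the condition $\nabla\bar\sigma(\X)=\mb{0}$ wherever $\bar\sigma$ is differentiable, hence everywhere if $\epsilon_x>0$. The case $\epsilon_x=0$ of the following result is \cite[Prop.~2]{rk}.

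\begin{prop}\label{propavg}
Under (\textbf{B1})--(\textbf{B4}), for every $\epsilon_x\ge0$ and $\mu\in(0,1)$, the sequence $\bar\sigma(\Xt_t)$ is non-increasing, and $\Xt_t$ converges to a stationary point of $\bar\sigma$.
\end{prop}

\begin{IEEEproof}
Let $\alpha:=\mu\upsilon\in(0,1)$. Lemma~\ref{lemmean} gives $\B^{\mathrm a}(\X)\X=\upsilon\Gm(\X)$, so \eqref{ave} is the (sub)gradient iteration
\begin{align}
\Xt_{t+1}=\Xt_t-\alpha\G_t,\qquad \G_t:=\Xt_t-\Gm(\Xt_t),
\end{align}
whose iterates stay centered. Expanding the square in $f$ and using the subgradient inequality for $\rho$,
\begin{align}\label{descent}
f(\Xt_{t+1})\le f(\Xt_t)-\alpha\norm{\G_t}^2+\frac{\alpha^2}{2}\norm{\G_t}^2\le f(\Xt_t)-\frac\alpha2\norm{\G_t}^2 .
\end{align}
Since $\bar\sigma\ge0$, the values $f(\Xt_t)$ decrease to a finite limit $f_\infty$, and $\G_t\to\mb{0}$. The map $\Gm$ is bounded, hence so is $\Xt_t=\G_t+\Gm(\Xt_t)$. If $\Xt_t\to\X_\infty$ along a subsequence, then $\Gm(\Xt_t)\to\X_\infty=\J\X_\infty$ along it too. Passing to the limit in the subgradient inequality gives $\J\X_\infty\in\partial\rho(\X_\infty)$. Thus every accumulation point is stationary, which is as far as the argument in \cite{rk} goes. Appendix~\ref{appC} shows in addition that there is only one.
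\end{IEEEproof}

\begin{rem}
In Proposition~\ref{propavg}, the symmetry in (\textbf{B4}) cannot be replaced by a condition on the non-zero weight values alone. Take $N=p=3$, $P=1$, $\epsilon_x=0$, and let all dissimilarities and non-zero weights equal one. Let $\mathcal{G}_t$ be the path $1$--$2$--$3$ or the triangle, with equal probability. For $x_1<x_2<x_3$, the vector $\Lp_t^\dagger\B_t^\epsilon(\X)\X$ is $(-1,0,1)^T$ or $\frac23(-1,0,1)^T$, so from such a start \eqref{ave} converges to $\frac56(-1,0,1)^T$. For $b>0$, however, the mean stress at $b(-1,0,1)^T$ is $2(1-b)^2+\frac12(1-2b)^2$, whose derivative vanishes only at $b=\frac34$.
\end{rem}

\section{Conclusion}
The stochastic SMACOF update is linear in a random matrix that does not involve the embedding. This reduces the hovering theorem of \cite{rk} to the ordinary strong law of large numbers, without uniform laws, martingale inequalities, or a separate stability analysis of the random iterates. The same bound gives an almost sure rate and covers ergodic data. When the sampling treats all nodes alike, the averaged algorithm is gradient descent on the mean stress and converges to a stationary point.

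\appendices

\section{Proof of Lemma \ref{lemfactor}}\label{appA}
The matrix $\A_t$ is a function of the data at time $t$, so the $\A_t$ are i.i.d. For a given edge set, the projection $\mb{Q}$ onto the null space of $\Lp_t$ is fixed, and $\Lp_t^\dagger=(\Lp_t+\mb{Q})^{-1}-\mb{Q}$ is continuous in the non-zero weights. By (\textbf{B2}), these range over a compact cube. There are finitely many edge sets, so $\Lp_t^\dagger$, and with it $\A_t$, is bounded by a constant.

With $d=\sqrt{\norm{\y}^2+\epsilon_x}$, the map $\y\mapsto\y/d$ has Jacobian $(\I-\y\y^T/d^2)/d$, of spectral norm at most $1/\sqrt{\epsilon_x}$. Hence
\begin{align}
\norm{\Ph(\X)-\Ph(\X')}^2\le\norm{\X-\X'}^2+\frac1{\epsilon_x}\sum_{m<n}\norm{\e_{mn}^T(\X-\X')}^2\le\ell^2\norm{\X-\X'}^2 .
\end{align}

The first recursion in \eqref{both} follows from \eqref{factor}. For the second, note that $\Lp_t^\dagger\Lp_t$ is the projection that subtracts the mean on each component. Its rows sum to zero, and its $(m,n)$ entry for $m\ne n$ is $-1/p$ if $m$ and $n$ share a component and zero otherwise. So (\textbf{B3}) gives $\Ex{\Lp_t^\dagger\Lp_t}=\upsilon\J$, and \eqref{factor} gives $\bar\A\Ph(\X)=-\upsilon\J\X+\B^{\mathrm a}(\X)\X$. Finally, $\mb{1}^T\Lp_t^\dagger=\mb{0}$, so \eqref{ave} preserves centering and $\J\Xt_t=\Xt_t$ for all $t$.\hfill\IEEEQED

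\section{Proof of Lemma \ref{lemmean}}\label{appB}
Omit the time index and let $\mb{g}:=\Ex{w_{mn}\Lp^\dagger\e_{mn}}$. Let $\bm\Pi$ be the permutation matrix that exchanges $m$ and $n$. This relabeling leaves $w_{mn}$ unchanged and turns $\Lp^\dagger$ into $\bm\Pi\Lp^\dagger\bm\Pi$. Since $\bm\Pi\e_{mn}=-\e_{mn}$, (\textbf{B4}) gives $\mb{g}=-\bm\Pi\mb{g}$, that is, $\mb{g}=\gamma\e_{mn}$ for a scalar $\gamma$. By (\textbf{B4}) again, $2\gamma=\Ex{w_{mn}\e_{mn}^T\Lp^\dagger\e_{mn}}$ is the same for all pairs. Summing over the pairs, as in Foster's identity for effective resistances \cite{foster},
\begin{align}
N(N-1)\gamma=\Ex{\operatorname{tr}(\Lp^\dagger\Lp)}=\Ex{\operatorname{rank}\Lp}=N-N/p .
\end{align}
Thus $\gamma=\upsilon/N$, and independence gives $\Ex{\mb{a}_{mn}}=\bar\delta_{mn}\mb{g}=\frac\upsilon N\bar\delta_{mn}\e_{mn}$.\hfill\IEEEQED

\section{Uniqueness of the accumulation point}\label{appC}
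This appendix plays no role in the hovering theorem. It uses the gradient inequality of {\L}ojasiewicz \cite{loj}: if $F$ is real analytic near $\mb{z}^*$, there are $C>0$ and $\theta\in(0,1)$ such that $|F(\mb{z})-F(\mb{z}^*)|^\theta\le C\norm{\nabla F(\mb{z})}$ for all $\mb{z}$ near $\mb{z}^*$. The argument is the standard one of \cite{absil}, with auxiliary variables to accommodate $\epsilon_x=0$; see \cite{ram} for related convergence results in MDS.

Let $\y_{mn}(\X)\in\mathbb{R}^{P+1}$ be $\x_m-\x_n$ with the entry $\sqrt{\epsilon_x}$ appended, so that $d_{mn}=\norm{\y_{mn}}$. For a family $\V=\{\mb{v}_{mn}\}_{m<n}$ of vectors in $\mathbb{R}^{P+1}$, define the real analytic function
\begin{align}
F(\X,\V):=\frac12\norm{\J\X}^2-\frac1N\sum_{m<n}\bar\delta_{mn}\frac{2\mb{v}_{mn}^T\y_{mn}(\X)}{1+\norm{\mb{v}_{mn}}^2}.
\end{align}
By the Cauchy--Schwarz inequality, $F(\X,\V)\ge f(\X)$. Let $\V_t$ consist of the vectors $\y_{mn}(\Xt_t)/d_{mn}(\Xt_t)$, taken to be $\mb{0}$ when the denominator vanishes. Then $F(\Xt_t,\V_t)=f(\Xt_t)$, so $\V_t$ minimizes $F(\Xt_t,\cdot)$. At $(\Xt_t,\V_t)$ we therefore have $\nabla_{\V}F=\mb{0}$, while direct differentiation gives $\nabla_{\X}F=\G_t$.

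The sequence $(\Xt_t,\V_t)$ is bounded, and $F=f_\infty$ on its compact set of accumulation points. Cover that set by finitely many open neighborhoods on which the gradient inequality holds, and take the largest $C$ and $\theta$ among them. For large $t$, the sequence lies in their union and $r_t:=f(\Xt_t)-f_\infty\in[0,1]$, so $r_t^\theta\le C\norm{\G_t}$.

If some $r_t$ is zero, then $\G_t=\mb{0}$ by \eqref{descent}, and the iterates are constant from then on. Otherwise, the concavity of $r\mapsto r^{1-\theta}$ and \eqref{descent} give, for large $t$,
\begin{align}
r_t^{1-\theta}-r_{t+1}^{1-\theta}\ge(1-\theta)\frac{r_t-r_{t+1}}{r_t^{\theta}}
\ge\frac{1-\theta}{2C}\,\alpha\norm{\G_t}=\frac{1-\theta}{2C}\norm{\Xt_{t+1}-\Xt_t}.
\end{align}
The left side telescopes, so the steps are summable and $\Xt_t$ converges.\hfill\IEEEQED

\end{document}
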